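# Inapproximability of Finite-Horizon Bandit Superprocesses with Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies planning in finite-horizon multi-armed bandits whose arms are known Markov decision processes. An arm moves only when it is pulled, and the goal is to maximize the expected reward from a given number of pulls. When an abandoned arm can never be resumed, Ma (2018) gave a $(1/2-\epsilon)$-approximation, and he conjectured that the same ratio is achievable when arms may be paused and resumed. We show that this conjecture is false unless $\mathrm{FPT}=\mathrm{W}[1]$. No polynomial-time algorithm achieves a constant ratio above $(1-e^{-2})/2\approx 0.4323$, even if the horizon is written in unary, every pull takes one step, and every reward is $0$ or $1$. Under the Exponential Time Hypothesis, such a ratio cannot be achieved in time $f(n)N^{o(n)}$, where $n$ is the number of arms and $N$ is the input size. Exact dynamic programming takes time $N^{O(n)}$, so the order of the exponent is tight.

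## 1. Introduction

This paper determines whether a ratio of $1/2-\epsilon$ is attainable for finite-horizon bandit superprocesses. We adopt the model of Ma (2018). There are $n$ independent arms, each a Markov decision process with known transitions and rewards. In each of $B$ steps, a policy picks one arm and one action, collects a reward, and observes the new node of that arm. The other arms do not move. *Preemption* means that the policy may leave an arm and come back to it later.

Without preemption, Ma (2018) obtained a $(1/2-\epsilon)$-approximation by rounding a time-indexed linear program. With preemption, he obtained $4/27$, or $1/12$ when actions may last several steps, and he conjectured that $1/2-\epsilon$ is possible in this case too. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we rule out every constant ratio above
$$\alpha=\frac{1-e^{-2}}{2}<\frac12 .$$
The bound applies to all algorithms, whichever relaxation they use. Thus allowing preemption makes the problem strictly harder to approximate.

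The model arises in several learning problems, of which we mention three.

**Hyperparameter search.** Each arm is a training run, and a pull is one epoch. An action sets a quantity such as the learning rate. Runs can be frozen and later thawed (Swersky et al. 2014), and they share a computing budget.

**Budgeted learning.** Each arm is an alternative whose node is a posterior distribution, and an action is an experiment. After a limited number of experiments, the learner commits to one alternative (Madani et al. 2004, Guha and Munagala 2007).

**Multitask planning.** An agent has a model of each of several independent tasks, and it can work on one task at a time (Hadfield-Menell and Russell 2015). Each task is easy to solve alone. The question is how much value can be secured without planning over the product of their state spaces.

*Related works.* With discounting and an infinite horizon, an index policy is optimal when the arms are Markov chains (Gittins 1979). This fails in general when the arms have actions (Whittle 1980). With a finite horizon and martingale rewards, as in Bayesian bandits, constant ratios are known (Farias and Madan 2011), including $1/2-\epsilon$ (Guha and Munagala 2013). See Guha (2026) for recent work on the budgeted version. Without the martingale assumption, Gupta et al. (2011) obtained $1/48$ for Markov chains, and Ma (2018) obtained the ratios above. Ma also showed that his linear program cannot certify a ratio above $1/2$. Known intractability results concern exact optimization (Madani et al. 2004, Dean et al. 2008) or restless arms (Papadimitriou and Tsitsiklis 1999). None of them excludes the conjectured ratio.

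Our reduction borrows several ideas. Reading random transitions as the coins of a verifier goes back to Papadimitriou (1985). We use polynomial secret sharing (Shamir 1979, Ben-Or et al. 1988) and repeated fingerprinting (Gemmell and Naor 1993). Karthik et al. (2019) derived parameterized inapproximability from multiparty protocols. Our assignment of arms to blocks is a variant of the partition systems of Feige (1998). Encoding a deadline by a rare transition to a long path follows an example of Gupta et al. (2011, Appendix A.3). The effect of rare items that each fill half of a budget is familiar from online knapsack problems (Jiang et al. 2022). What we add is a protocol that independent arms can run under any interleaving, and a deadline pattern in which two arms can both be served only if they are exactly synchronized.

## 2. Preliminaries and Problem Formulation

**Arms and Policies** Write $[m]=\{1,\dots,m\}$. Each arm $i\in[n]$ has a finite set of nodes and starts at its root. Every node has a nonempty finite set of actions. Each action specifies a nonnegative reward and a distribution over the next node. A *pull* applies one action to one arm and takes one step. A policy chooses the pulls at steps $1,\dots,B$. It may use the entire history and its own randomness, and it may stay idle.

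Let $\mathrm{OPT}$ be the largest expected total reward of a policy. The size $N$ of an instance is $B$ plus the length of an explicit description of all arms. This is the *MAB superprocess* problem with preemption of Ma (2018). It is a special case of his problem with multi-period actions, so our lower bound covers both.

**Definition 1.** An algorithm is a *$\gamma$-approximation* if it does one of the following on every instance:

1. (Policy) It chooses the pulls online and earns expected reward at least $\gamma\,\mathrm{OPT}$.
2. (Value) It outputs a number in $[\gamma\,\mathrm{OPT},\mathrm{OPT}]$.

In the first case, the running time is the total over all $B$ steps.

**Complexity Assumptions** In the Clique problem, we are given a simple graph $G=(V,E)$ with $\nu$ vertices and an integer $d\ge3$, and we ask whether $G$ has a clique of size $d$. Throughout, $f$ denotes an arbitrary computable function. We use two standard facts.

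- Clique has no algorithm with running time $f(d)\nu^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Downey and Fellows 1995).
- Clique has no algorithm with running time $f(d)\nu^{o(d)}$ unless the Exponential Time Hypothesis (ETH) fails (Chen et al. 2006).

**Parameters** Fix an integer $q\ge5$, which controls the accuracy of the reduction. Given $(G,d)$, we build an instance with
$$n=qd$$
arms, and we set $K=q\,n^2 2^n$.

Every arm passes through two phases. In the *agreement phase* it earns nothing and acquires a short label. If $G$ has a $d$-clique, all arms can acquire the same label. Otherwise, with high probability, every label is held by fewer than a $1/q$ fraction of the arms. In the *scheduling phase* the label determines a list of deadlines for the arm. Equal labels allow all deadlines to be met, while scattered labels allow only about $\alpha$ times as many. We begin with the agreement phase.

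## 3. Agreement Phase

A single arm cannot store a clique, since that would take about $\nu^d$ nodes. We therefore spread the clique over the arms in such a way that any $d$ of them determine it.

Let $p_0$ be the least prime that is at least $K\lceil\log_2\nu\rceil$, and let $s_0=\lceil\log_{p_0}\nu\rceil$. Let $\mathcal P$ be the set of polynomials in $\mathbb F_{p_0}[Y]$ of degree less than $s_0$. Then $\nu\le|\mathcal P|\le p_0\nu$, and we identify $V$ with a subset of $\mathcal P$. Two distinct members of $\mathcal P$ agree at a uniformly random point with probability at most $s_0/p_0\le1/K$. Since $p_0>n$, the arm indices $1,\dots,n$ are distinct nonzero elements of $\mathbb F_{p_0}$. For a polynomial $Q$ in the variable $X$, let $Q^{(l)}$ denote the coefficient of $X^{l-1}$.

Arm $i$ goes through the following steps in order.

**Step 1 (share).** The action of the first pull chooses a polynomial $z_i\in\mathcal P$.

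**Step 2 (edge rounds).** For each pair $1\le l<l'\le d$, in lexicographic order, there is a round of two pulls.

(a) The action chooses an ordered pair $(v,w)$ of adjacent vertices. The transition then draws a uniformly random *challenge* $c\in\mathbb F_{p_0}$.

(b) The action chooses a *message* $(c_j,Q_j)_{j\in[n]}$, where $c_j\in\mathbb F_{p_0}$ and $Q_j\in\mathbb F_{p_0}[X]$ has degree less than $d$. The available messages are those that satisfy
$$c_i=c,\qquad Q_i^{(l)}=v(c),\qquad Q_i^{(l')}=w(c), \tag{1}$$
$$Q_j(i)=z_i(c_j)\quad\text{for all } j\in[n]. \tag{2}$$
The arm records the message and forgets $(v,w)$.

At least one message is always available. Indeed, $d\ge3$ leaves a free coefficient of $Q_i$ with which to satisfy (2), and the other $Q_j$ can be constants.

After the last edge round, the *label* of the arm is its sequence of messages. It lies in a set $\Lambda_0$ of size $p_0^{\,n(d+1)\binom d2}$.

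**Step 3 (compression rounds).** Two more rounds shorten the label. For $r=1,2$, let $s_r=\lceil\log_2|\Lambda_{r-1}|\rceil$, let $p_r$ be the least prime that is at least $Ks_r$, and let $\Lambda_r=\mathbb F_{p_r}^{2n}$. Using the bits of a binary encoding as coefficients, identify the elements of $\Lambda_{r-1}$ with distinct polynomials over $\mathbb F_{p_r}$ of degree less than $s_r$. For an arm with current label $\lambda\in\Lambda_{r-1}$, round $r$ has two pulls.

(a) The transition draws a uniformly random challenge $c\in\mathbb F_{p_r}$.

(b) The action chooses $(c_1,\dots,c_n)\in\mathbb F_{p_r}^n$ with $c_i=c$. The label is replaced by $(c_j,\lambda(c_j))_{j\in[n]}\in\Lambda_r$.

The phase takes $L=2\binom d2+5$ pulls of the arm and ends with a *final label* in $\Lambda=\Lambda_2$. All conditions above refer only to the node of arm $i$, so the arms are independent decision processes. In particular, nothing forces arm $i$ to report the challenges of other arms correctly.

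**Lemma 1.** *If $G$ has a $d$-clique, there is a policy that uses $nL$ pulls and gives all arms the same final label with probability $1$.*

*Proof:* Let $v_1,\dots,v_d$ be a clique, and put $P(X,Y)=\sum_{l=1}^d v_l(Y)X^{l-1}$. Choose $z_i=P(i,Y)$ for every arm $i$.

In edge round $(l,l')$, first make pull (a) on all arms with the pair $(v_l,v_{l'})$, and observe their challenges $c_1,\dots,c_n$. Then make pull (b) on all arms with the message $(c_j,P(X,c_j))_{j\in[n]}$. This message satisfies (1) and (2) for every arm. Hence all arms obtain the same label in $\Lambda_0$.

In each compression round, first draw all $n$ challenges, and then give the true vector of challenges to every arm. The labels remain equal. $\Box$

**Lemma 2.** *If $G$ has no $d$-clique, then under every policy the probability that some $d$ arms obtain the same final label is at most $1/q$.*

*Proof:* We define two kinds of bad events.

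First, fix a set $S$ of $d$ arms and an edge round $(l,l')$. Once all arms in $S$ have chosen their shares, interpolation gives a unique polynomial $P_S(X,Y)$, of degree less than $d$ in $X$ and with coefficients $P_S^{(1)},\dots,P_S^{(d)}\in\mathcal P$, such that $P_S(j,Y)=z_j$ for all $j\in S$. Suppose that all arms in $S$ make pull (a) of this round. Let $(v,w)$ and $c$ be the pair and the challenge of the last one to do so. The bad event is that
$$(v,w)\ne\big(P_S^{(l)},P_S^{(l')}\big)\quad\text{but}\quad \big(v(c),w(c)\big)=\big(P_S^{(l)}(c),P_S^{(l')}(c)\big). \tag{3}$$
Whether a given pull is this last pull is determined before its transition is drawn, and there is at most one such pull. At that moment $P_S$, $v$ and $w$ are fixed, and $c$ is uniform. Thus the event has probability at most $1/K$.

Second, fix two arms and a compression round $r$. The bad event is that both make pull (a) of this round, their labels in $\Lambda_{r-1}$ differ, and these labels agree at the challenge of the later arm. Both labels are fixed before that challenge is drawn. Thus this event has probability at most $s_r/p_r\le1/K$.

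There are $\binom nd\binom d2+2\binom n2\le n^22^n$ bad events. With probability at least $1-1/q$, none occurs. Suppose that none occurs and that a set $S$ of $d$ arms share a final label. We derive a contradiction.

Suppose two arms leave a compression round with equal labels, and let $i$ be the one that drew its challenge later. Comparing the $i$-th pairs of their new labels shows that their old labels agree at the challenge of $i$. Since no bad event occurs, the old labels are equal. Applying this to both compression rounds, we see that all arms in $S$ chose the same message in every edge round.

Consider round $(l,l')$ and its common message. Let $i$ be the last arm of $S$ to make pull (a), with pair $(v,w)$ and challenge $c$. By (1), $c_i=c$. Condition (2), applied to each arm $j\in S$, gives
$$Q_i(j)=z_j(c)=P_S(j,c)\qquad\text{for all } j\in S.$$
Two polynomials of degree less than $d$ that agree at $d$ points are equal, so $Q_i=P_S(X,c)$. Now (1) gives the equality in (3). Since the bad event does not occur, $(P_S^{(l)},P_S^{(l')})=(v,w)$, which is a pair of adjacent vertices.

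This holds for all $l<l'$. Hence $P_S^{(1)},\dots,P_S^{(d)}$ form a $d$-clique, a contradiction. $\Box$

## 4. Scheduling Phase

This section turns agreement between labels into reward. We first describe a single block of deadlines. We then combine many blocks and encode their deadlines in the arms.

### 4.1. Blocks of Deadlines

Let $J=2q^2$.

**Definition 2 (Block).** A *block with unit* $u$, where $u$ is a positive integer, has positions $j\in[J]$. Position $j$ has *depth* and *deadline*
$$x_j=(2J+1+j)\,u,\qquad D_j=x_j+x_{j-q}+u-1, \tag{4}$$
where the formula for $x_j$ is also used when $j\le0$. Some arms are *active* in the block, and each active arm has an *offset* $\varphi\in\mathbb Z_{2q}$. An active arm has one *checkpoint* at each of the $q$ positions $j\equiv\varphi \pmod{2q}$. The checkpoint at position $j$ is *met* if the $x_j$-th pull of that arm, counted from the start of the horizon, takes place at step $D_j$ or earlier. Two offsets are *opposite* if they differ by $q$ modulo $2q$.

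For all $j\in[J]$, we have
$$x_j\ge(2J+2)u\qquad\text{and}\qquad x_j\le D_j<(6J+3)u. \tag{5}$$
Each checkpoint requires roughly half of the time before its deadline. Two arms with opposite offsets can take turns and meet all their checkpoints, as we show in Lemma 5. Any other pair does little better than a single arm.

**Lemma 3.** *Every sequence of pulls meets at most $2q$ checkpoints of a block. If no two active arms have opposite offsets, it meets at most $q+1$.*

*Proof:* If three different arms each met a checkpoint, then by (5) at least $(6J+6)u$ pulls would take place in fewer than $(6J+3)u$ steps. Hence at most two arms meet checkpoints, which proves the first claim.

Suppose two different arms meet checkpoints at positions $j'\le j$. Both checkpoints are met by step $D_j$, so $x_j+x_{j'}\le D_j$. By (4), this says that $(j'-j+q)u\le u-1$. Therefore
$$j-j'\ge q. \tag{6}$$

For the second claim, we may assume that exactly two arms meet checkpoints. Their offsets are not opposite, so they can be written as $\varphi$ and $\varphi+\delta$ for an integer $\delta$ with $|\delta|<q$. Map each met position $j$ of the first arm to $j$, and each met position $j'$ of the second arm to $j'-\delta$. By (6), this map is injective. Its values are congruent to $\varphi$ modulo $2q$ and lie among $J+|\delta|<2q(q+1)$ consecutive integers. There are at most $q+1$ such values. $\Box$

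### 4.2. Instance Design

Let $\Omega$ be the set of triples $(i,i',\varphi)$, where $i\ne i'$ are arms and $\varphi\in\mathbb Z_{2q}$. Let $\omega_1,\dots,\omega_M$ list all functions from $\Lambda$ to $\Omega$, so that $M=|\Omega|^{|\Lambda|}$. We complete the instance in three steps.

1. **Time scales.** Put $u_b=(nL+1)(6J+3)^{b-1}$ for $b\in[M+1]$. For each $b\in[M]$ there is a block with unit $u_b$. The horizon is $B=u_{M+1}$. By (5), all depths and deadlines of block $b$ lie strictly between $u_b$ and $u_{b+1}$. In particular, different blocks use different depths, and all depths exceed $L$.

2. **Active arms.** Consider an arm with final label $\lambda$, and let $\omega_b(\lambda)=(i,i',\varphi)$. If it is arm $i$, it is active in block $b$ with offset $\varphi$. If it is arm $i'$, it is active with offset $\varphi+q$. Otherwise it is inactive in block $b$. An arm that never obtains a final label is inactive in all blocks.

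3. **Rewards.** Put $W=2qM$ and $\theta=1/(qW)$. After the agreement phase, an arm follows a *main path* whose nodes record its final label and its number of pulls, up to $B$. A pull on the main path is a *checkpoint pull* if its number is the depth of one of the arm's checkpoints. A checkpoint pull with deadline $D$ *fires* with probability $\theta$, and otherwise the arm stays on the main path. If it fires, the arm moves to a *reward path* of $B-D$ further pulls. The last of these pays $1$ and leads to an absorbing node. All other rewards are $0$.

A pull that fires at step $t$ leaves enough time to finish its reward path exactly when $t\le D$. We call a checkpoint pull *timely* if it takes place no later than its deadline. The deadlines are thus enforced by the horizon alone, and no arm has access to the clock.

Algorithm 1 gives the policy that we use when $G$ has a clique.

> **Algorithm 1** Synchronized Policy $\pi^{syn}$
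>
> 1. Run the policy of Lemma 1, and let $\lambda$ be the common final label.
> 2. For $b=1,\dots,M$:
>    - Let $(i,i',\varphi)=\omega_b(\lambda)$.
>    - For each position $j\equiv\varphi\pmod q$ of block $b$, in increasing order, take the arm in $\{i,i'\}$ that has a checkpoint at $j$. Pull it until it has been pulled $x_j$ times in total.
> 3. If a pull fires at any point, abandon step 2, finish the reward path of that arm, and stop.

### 4.3. Hardness Analysis

We prove four lemmas before the main theorem. The first bounds the size of the instance. The second bounds $\mathrm{OPT}$ from below when $G$ has a clique. The last two bound $\mathrm{OPT}$ from above when it has none.

For the first lemma, note that the randomness of an arm can be drawn in advance. It consists of $\binom d2+2$ challenges and the index, in $[qM]\cup\{\infty\}$, of its first checkpoint pull to fire. A *scenario* specifies these values for all arms.

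**Lemma 4.** *There is a computable function $\nu_0(d,q)$ such that, for $\nu\ge\nu_0(d,q)$, the instance has at most $\nu$ scenarios and can be written down, with $B$ in unary, in time $\nu^{O(1)}$. The exponent is an absolute constant.*

*Proof:* Fix $d$ and $q$, and let $\nu$ grow. All constants in the following estimates are computable from $d$ and $q$. By Bertrand's postulate,
$$p_0=O(\log\nu),\qquad p_1=O(\log\log\nu),\qquad p_2=O(\log\log\log\nu).$$
Hence $|\Lambda_0|$ and $|\Lambda_1|$ are at most polylogarithmic in $\nu$, and $|\Lambda|=p_2^{2n}=o(\log\log\nu)$. Since $|\Omega|$, $J$ and $L$ do not depend on $\nu$, we get
$$M=(\log\nu)^{o(1)}\qquad\text{and}\qquad B=(nL+1)(6J+3)^M=\nu^{o(1)}.$$

A node of the agreement phase stores at most a pull count, a share, a pair of vertices, a challenge, and a partial label. There are at most $\nu^{3+o(1)}$ such nodes, each with at most $\nu^{2+o(1)}$ actions. The scheduling phase needs $O(|\Lambda|B)$ nodes per arm, because all reward paths of an arm can share one countdown. All probabilities have $O(\log\nu)$ bits.

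Finally, the number of scenarios is $\big(p_0^{\binom d2}p_1p_2(qM+1)\big)^n=\nu^{o(1)}$. Choose $\nu_0$ so large that $n$ and each of the $\nu^{o(1)}$ factors is at most $\nu$. $\Box$

**Lemma 5.** *If $G$ has a $d$-clique, then $\mathrm{OPT}\ge\frac1q\big(1-\frac1{2q}\big)$.*

*Proof:* Consider $\pi^{syn}$ as long as no pull has fired. We show by induction that it starts block $b$ after at most $u_b-1$ pulls and that all its checkpoint pulls are timely. The first statement holds for $b=1$, because $u_1-1=nL$.

All arms have the same label, so exactly two are active in block $b$, and their offsets are opposite. Their $2q$ checkpoints alternate between them, at positions spaced $q$ apart. Consider the checkpoint pull at position $j$.

- The arm being pulled has then been pulled $x_j$ times.
- The other active arm has been pulled at most $x_{j-q}$ times. At the first position of the block, this holds because $x_{j-q}\ge u_b$.
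- The remaining arms have been pulled at most $u_b-1$ times in total.

The current step is therefore at most $x_j+x_{j-q}+u_b-1=D_j$. By (5), the block ends by step $u_{b+1}-1$. This completes the induction.

Thus $\pi^{syn}$ makes $W$ timely checkpoint pulls unless one fires earlier, and it earns $1$ whenever one fires. Its expected reward is
$$1-(1-\theta)^W\ge\theta W-\frac{(\theta W)^2}2=\frac1q\Big(1-\frac1{2q}\Big).\qquad\Box$$

The next lemma holds for every assignment of labels and every sequence of pulls. It therefore applies however a policy chooses the labels, and however it interleaves the two phases.

**Lemma 6.** *If every final label is held by fewer than $d$ arms, then at most $\big(\alpha+\frac5{2q}\big)W$ checkpoints are met.*

*Proof:* Let $g_\lambda$ be the number of arms with final label $\lambda$, and put $y_\lambda=g_\lambda/n$. Then $\sum_\lambda y_\lambda\le1$ and $y_\lambda\le1/q$, so $\sum_\lambda y_\lambda^2\le1/q$. Choose a block $b$ uniformly at random. The triples $\omega_b(\lambda)$, for $\lambda\in\Lambda$, are then independent and uniform on $\Omega$.

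Let $\mathcal A$ be the event that some arm is active in block $b$. Each labeled arm is active with probability $2/n$. By a union bound within each label and independence across labels,
$$1-\Pr[\mathcal A]\ \ge\ \prod_\lambda(1-2y_\lambda)\ \ge\ \prod_\lambda e^{-2y_\lambda}-\sum_\lambda2y_\lambda^2\ \ge\ e^{-2}-\frac2q. \tag{7}$$
The second inequality uses $0\le e^{-t}-(1-t)\le t^2/2$ for $t\ge0$, together with $|\prod a_k-\prod a'_k|\le\sum|a_k-a'_k|$ for numbers in $[0,1]$.

Let $\mathcal O$ be the event that two active arms have opposite offsets. The probability that some two arms with the same label are both active is at most
$$\sum_\lambda\frac{g_\lambda(g_\lambda-1)}{n(n-1)}\le\sum_\lambda y_\lambda^2\le\frac1q .$$
Two given arms with different labels are both active, with opposite offsets, with probability $(2/n)^2/(2q)$. There are at most $n^2/2$ such pairs, so they contribute at most $1/q$. Hence
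$$\Pr[\mathcal O]\le 2/q. \tag{8}$$

By Lemma 3, the number of checkpoints met in block $b$ is at most $(q+1)\mathbf 1_{\mathcal A}+(q-1)\mathbf 1_{\mathcal O}$. By (7) and (8), its average over the blocks is at most
$$(q+1)\Big(1-e^{-2}+\frac2q\Big)+(q-1)\frac2q=(q+1)(1-e^{-2})+4\le2q\alpha+5.$$
Multiplying by $M=W/(2q)$ proves the lemma. $\Box$

**Lemma 7.** *If $G$ has no $d$-clique, then $\mathrm{OPT}\le\frac1q\big(\alpha+\frac7{2q}\big)$.*

*Proof:* Fix a policy, and let $Z$ be its number of timely checkpoint pulls. Each such pull meets a different checkpoint. Lemma 3 gives $Z\le W$ in every execution. Lemmas 2 and 6 give $Z\le(\alpha+\frac5{2q})W$ with probability at least $1-1/q$. Therefore
$$\mathbb E[Z]\le\Big(\alpha+\frac7{2q}\Big)W.$$

Each unit of reward comes from a different timely checkpoint pull that fired. Whether a pull is a timely checkpoint pull is determined before its transition is drawn, and such a pull then fires with probability $\theta$. The expected reward is thus at most $\theta\,\mathbb E[Z]$. The claim follows from $\theta W=1/q$. $\Box$

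Combining Lemmas 4, 5 and 7 gives our main result.

**Theorem 1.** *Let $\alpha=(1-e^{-2})/2$, and fix $\epsilon>0$. Consider finite-horizon bandit superprocesses with preemption, a unary horizon, unit-time pulls, and rewards in $\{0,1\}$.*

1. *Unless $\mathrm{FPT}=\mathrm{W}[1]$, no deterministic $(\alpha+\epsilon)$-approximation runs in time $f(n)N^{O(1)}$. In particular, none runs in polynomial time.*
2. *Unless ETH fails, no deterministic $(\alpha+\epsilon)$-approximation runs in time $f(n)N^{o(n)}$.*

*A randomized policy with this ratio and one of these running times would give a bounded-error algorithm for Clique with running time $f'(d)\nu^{O(1)}$ or $f'(d)\nu^{o(d)}$, respectively, for a computable $f'$.*

*Proof:* We may assume that $\epsilon<1$. Put $q=\lceil5/\epsilon\rceil$. Given $(G,d)$, add isolated vertices until $\nu\ge\nu_0(d,q)$, and build the instance. Let $R$ be the expected reward of the assumed algorithm on this instance, or the number that it outputs.

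If $G$ has a $d$-clique, then Lemma 5 and $q\ge5$ give
$$R\ \ge\ \Big(\alpha+\frac5q\Big)\cdot\frac1q\Big(1-\frac1{2q}\Big)\ \ge\ \frac1q\Big(\alpha+\frac4q\Big).$$
Otherwise, Lemma 7 gives $R\le\frac1q\big(\alpha+\frac7{2q}\big)$. The two bounds differ by $1/(2q^2)$. Comparing $R$ with a fixed rational number between them therefore decides Clique.

If the algorithm is a deterministic policy, we compute $R$ exactly. We run it on each of the at most $\nu$ scenarios and weight the rewards by the probabilities of the scenarios. If the policy is randomized, we use the fact that its total reward lies in $[0,n]$. By Hoeffding's inequality, $O(n^2q^4)$ independent simulations distinguish the two cases with probability at least $2/3$.

The instance has $n=qd$ arms, where $q$ is a constant. By Lemma 4, its size is at most $(\nu+\nu_0(d,q))^{O(1)}$ in terms of the original number of vertices. Thus a running time of $f(n)N^{O(1)}$ solves Clique in time $f'(d)\nu^{O(1)}$, and a running time of $f(n)N^{o(n)}$ solves it in time $f'(d)\nu^{o(d)}$. The two facts in Section 2 complete the proof. $\Box$

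### 4.4. What Is Settled and What Remains: Discussion on the Assumptions

Since $\alpha<1/2$, Theorem 1 refutes the conjectured $(1/2-\epsilon)$-approximation unless $\mathrm{FPT}=\mathrm{W}[1]$. Some complexity assumption is needed, because an optimal policy can be computed in polynomial space. The theorem also limits relaxations: under the same assumption, no upper bound on $\mathrm{OPT}$ that is computable in polynomial time can certify a constant ratio above $\alpha$ on all instances. Backward induction over the joint nodes finds an optimal policy in time $N^{O(n)}$, which matches the order of the exponent in part 2.

Two actions per node suffice. Each choice in the agreement phase can be replaced by a sequence of binary choices, of the same length for all arms. For fixed $d$ and $q$, this increases $L$ to $O(\log\nu)$, and Lemma 4 still holds. Lemma 2 is unaffected, since its proof uses only that the choices preceding a challenge are complete when the challenge is drawn.

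Our proof does not cover arms with a single action, that is, Markov chains, and we make no claim about the ratio $1/2-\epsilon$ in that special case. We also do not determine the best achievable ratio for superprocesses, which lies between the $4/27$ of Ma (2018) and $\alpha$.

## References

Ben-Or, M., S. Goldwasser, A. Wigderson. 1988. Completeness theorems for non-cryptographic fault-tolerant distributed computation. *STOC*.

Chen, J., X. Huang, I. A. Kanj, G. Xia. 2006. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences* 72(8).

Dean, B. C., M. X. Goemans, J. Vondrák. 2008. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research* 33(4).

Downey, R. G., M. R. Fellows. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.

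Farias, V. F., R. Madan. 2011. The irrevocable multiarmed bandit problem. *Operations Research* 59(2).

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Gemmell, P., M. Naor. 1993. Codes for interactive authentication. *CRYPTO*.

Gittins, J. C. 1979. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41(2).

Guha, S. 2026. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156.

Guha, S., K. Munagala. 2007. Approximation algorithms for budgeted learning problems. *STOC*.

Guha, S., K. Munagala. 2013. Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

Gupta, A., R. Krishnaswamy, M. Molinaro, R. Ravi. 2011. Approximation algorithms for correlated knapsacks and non-martingale bandits. *FOCS*. arXiv:1102.3749.

Hadfield-Menell, D., S. Russell. 2015. Multitasking: Efficient optimal planning for bandit superprocesses. *UAI*.

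Jiang, J., W. Ma, J. Zhang. 2022. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. *SODA*.

Karthik C. S., B. Laekhanukit, P. Manurangsi. 2019. On the parameterized complexity of approximating dominating set. *Journal of the ACM* 66(5).

Ma, W. 2018. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research* 43(3). arXiv:1306.1149.

Madani, O., D. J. Lizotte, R. Greiner. 2004. The budgeted multi-armed bandit problem. *COLT*.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31(2).

Papadimitriou, C. H., J. N. Tsitsiklis. 1999. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24(2).

Shamir, A. 1979. How to share a secret. *Communications of the ACM* 22(11).

Swersky, K., J. Snoek, R. P. Adams. 2014. Freeze-thaw Bayesian optimization. arXiv:1406.3896.

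Whittle, P. 1980. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society B* 42(2).
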